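# The Makespan of Colored Generalized Sliding-Tile Puzzles: A Linear Program and Leading Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The colored generalized sliding-tile puzzle (CGSP) models dense storage systems in which lines of items slide in parallel into a few empty cells, called escorts. Its optimal makespan is NP-hard to compute, and for dense random instances it was known only up to a constant factor. We ask whether the makespan of an individual instance nevertheless has a tractable asymptotic formula, and show that it does. On an $m\times m$ board with $2\le k\le m$ colors and $p\le m^{1-\epsilon}$ escorts, the optimal makespan of every instance is $(\Lambda+O(m^2\log k/\log m))/p$, where $\Lambda$ is the value of an explicit linear program. A plan meeting this bound can be found in polynomial time, and the error term is best possible. For $k=m^{o(1)}$ this yields exact leading constants. In particular, sorting two colors with $w$ black tiles out of place takes $(4w+O(m^2/\log m))/p$ steps.

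## 1 Introduction

Sliding-tile puzzles are a standard abstraction of automated garages and warehouses, where nearly every cell is occupied and items move through a few empty cells, or *escorts*. In the *generalized sliding-tile puzzle* (GSTP) of Gozon and Yu [4], a straight train of tiles can advance in one step, but no tile may follow another around a corner. In the *colored* version, CGSP [5], tiles of equal color are interchangeable. The two-color case is called BGSP.

Gozon and Yu proved that minimizing the makespan of BGSP is NP-hard even with one escort [5]. Their reduction allows four steps for each tile that must be expelled from a region, which is just enough for the escort to travel once around a rectangle. They also showed that sorting a dense random instance on an $m\times m$ board takes $\Theta(m^2/p)$ steps with $p\le m$ escorts, and left the constant open. The underlying labeled algorithm [4] uses $(81+o(1))m^2$ steps with one escort, and about $44m^2/p$ steps with many.

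The rate of four steps per tile looks like an artifact of the reduction. In a general instance, a tile must also be separated from its neighbors and carried across the board. How much does that add? More broadly, *is there a tractable formula for the makespan of an individual instance, correct to leading order?*

We give such a formula for dense instances with $m^{o(1)}$ colors. The *circuit program* of Sec. 2.2 forgets the order of the moves. It buys closed escort walks, which give capacity to the grid edges, and it routes the colors as fluids within that capacity. Let $\Lambda$ be its value, let OPT be the optimal makespan, and put
$$E=\frac{m^2\log k}{\log m}.$$

**Theorem 1.** *Fix $0<\epsilon\le 1/2$. For all sufficiently large $m$, every $m\times m$ CGSP instance with $2\le k\le m$ colors and $1\le p\le m^{1-\epsilon}$ escorts satisfies*
$$\Lambda-O(m^2/\log^2 m)\ \le\ p\cdot\mathrm{OPT}\ \le\ \Lambda+O(E).$$
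*A plan attaining the upper bound can be computed in polynomial time.*

Thus, for $k=m^{o(1)}$, instances with $\Lambda=\Omega(m^2)$ can be solved within a factor $1+o(1)$ of optimal. Tab. 1 lists the resulting constants. Its last row shows that the error $O(E)$ cannot be improved for any $k$ and $p$ in the stated range.

**Table 1.** Optimal makespans under the assumptions of Theorem 1. $F_c$ is the fraction of cells with colors $1,\dots,c$. Statements about random instances hold with probability $1-o(1)$ (w.h.p.).

| Instance | $p\cdot\mathrm{OPT}$ |
|---|---|
| Two colors, sorted goal, $w$ black tiles out of place | $4w+O(m^2/\log m)$ |
| Worst case over all instances | $2m^2+O(E)$ |
| Random start, sorted goal | $4m^2\max_c F_c(1-F_c)+O(E)$ |
| The same with equal classes, $k$ even | $m^2+O(E)$ |
| The same with equal classes, $k$ odd | $(1-k^{-2})m^2+O(E)$ |
| Independent random start and goal, equal classes | $\Theta(E)$, although $\Lambda=o(E)$ |

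**Note:** the results are asymptotic and concern square boards in the plane. They do not determine the makespan of sparse instances, where $\Lambda$ is below the error term.

Leading constants have been studied for grid routing without the corner constraint [6] and for large Rubik's cubes [9]. Exact time-expanded integer programs for CGSP appear in [12]. Several of our ingredients have earlier sources:

- Flows between large blocks are used in coordinated motion planning [3].
- Pipelining a fluid relaxation is familiar from packet routing [1].
- Batching commutators over product sets comes from the Rubik's cube algorithm of Demaine et al. [2], with a grouping idea that goes back to Lupanov [8].
- Our local sorting network is a form of butterfly compaction [7, 10].

What is new is the circuit program and its realization with no constant-factor loss. This requires running escort walks that cross one another while making the transfers between them negligible.

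## 2 Preliminaries

### 2.1 The Puzzle

The board is $\{0,\dots,m-1\}^2$. Cell $(x,y)$ lies in column $x$ and row $y$, with rows counted from the top. A *configuration* gives each cell a tile color in $\{1,\dots,k\}$ or the color $0$, meaning an escort. An instance is a start $S$ and a goal $G$ with the same color counts. A goal is *sorted* if it lists the colors $1,\dots,k$ in row-major order, followed by the escorts.

In one step, every tile stays or moves to an adjacent cell. Two tiles may not end in the same cell, and a tile may enter an occupied cell only if the occupant moves in the same direction. The moving tiles therefore form straight trains, each led into an escort. Equivalently, some escorts *jump* along pairwise disjoint row or column segments, and the tiles on each segment slide one cell toward the escort's old position. Steps are reversible.

The assumptions of Theorem 1 hold throughout. Logarithms are binary, and implied constants depend only on $\epsilon$. We use two published results.

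**Fact 1** ([4], Sec. 3.3 and Theorems 5.8–5.10; see also [13]). *On an $a\times b$ board with $a\ge2$, $b\ge3$ and $1\le p<\min(a,b)$ escorts, every solvable labeled instance has a plan of length $O(ab/p+a+b)$, computable in polynomial time. For $p\ge2$ every instance is solvable. For $p=1$, exactly one of two goals that differ by exchanging two tiles is reachable.*

**Fact 2** (Rubik tables [11]). *Every permutation of a rectangular array can be factored, in polynomial time, into permutations within rows, then within columns, then within rows.*

### 2.2 The Circuit Program

A *jump* consists of an orientation, horizontal or vertical, and an ordered pair of cells $u,v$ on a line of that orientation. We allow *null* jumps with $u=v$. A jump *drives* the directed grid edges between $u$ and $v$ that point toward $u$.

Let $S_c(v)$ be $1$ if $S$ has color $c$ at $v$ and $0$ otherwise, and define $G_c(v)$ likewise. The circuit program has a variable $z_J\ge0$ for each jump and $f_c(e)\ge0$ for each color $c\in\{0,\dots,k\}$ and directed edge $e$. It minimizes $\sum_J z_J$ subject to three constraints.

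- **Alternation:** at each cell, the weight of horizontal jumps ending there equals the weight of vertical jumps starting there. The same holds with the orientations exchanged.
- **Conservation:** the net outflow of $f_c$ at $v$ is $S_c(v)-G_c(v)$.
- **Capacity:** $\sum_c f_c(e)\le\sum_{J\text{ drives }e}z_J$ for every $e$.

The optimum is $\Lambda=\Lambda(S,G)$. Alternation says that $z$ is a nonnegative combination of *circuits*, that is, closed walks whose jumps alternate in orientation. For example, a jump and its reverse, joined by two null jumps, form a *shuttle*. A shuttle costs $4$ and drives its segment in both directions.

The definition also applies to fractional configurations, which have a distribution of colors at each cell. Reversing and adding solutions shows that $\Lambda$ is symmetric and satisfies the triangle inequality. For a set $A$ of cells, write $S_c(A)=\sum_{v\in A}S_c(v)$.

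**Lemma 1.** *Let $S,G$ be fractional configurations with equal color totals.*

*(a) $\Lambda\le2\Delta\le 2m^2$, where $\Delta=\frac12\sum_{v,c}|S_c(v)-G_c(v)|$.*

*(b) If $A$ is the set of cells above a horizontal line, then $\Lambda\ge4\sum_c(S_c(A)-G_c(A))^+$.*

*(c) Suppose horizontal and vertical lines cut the board into rectangles with sides at most $h$, and $S$ and $G$ have equal color totals in each rectangle. Then $\Lambda\le8mh$.*

The proofs of all lemmas are in the Appendix.

### 2.3 Blocks and the Margin

Put
$$g=\lceil\log^2m\rceil,\qquad K=g^{20},\qquad \theta_0=\lceil m^{1-\epsilon/2}\rceil .$$
Let $L$ be the largest multiple of $K$ with $g^2L\le m-3\theta_0$, and let $M=gL$.

For an integer $\theta\in[\theta_0,2\theta_0)$, the *interior* is $[\theta,\theta+gM)^2$. It is divided into a $g\times g$ grid of *blocks* of side $M$. The remaining cells form the *margin*, which is at least $\theta_0$ wide and has $O(m^{2-\epsilon/2})=o(M^2/g)$ cells. Prolonging the $2(g-1)$ lines between blocks to the edge of the board gives *extended blocks*, with sides at most $2M$.

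Replacing each cell by its extended block projects jumps, circuits and flows to the $g\times g$ block grid. Projection preserves the three constraints and the cost.

## 3 Makespan Bounds from the Circuit Program

### 3.1 The Upper Bound

Take $\theta=\theta_0$. A configuration is *parked* if its escorts occupy the cells $(i,i)$ for $0\le i<p$. An *operation* is a plan that starts and ends parked and applies a prescribed permutation to the interior. It may permute the margin tiles arbitrarily.

The algorithm packs tiles into parcels within each block, ships the parcels along circuits, and repairs the small remainder. Only shipping contributes to the leading term. The other stages rely on the fact that swaps arranged in a product set can be performed at a cost governed by the sides of the set.

**Lemma 2 (Product Swaps).** *Let $\mathcal R$ be a set of rows within an interval of $h$ rows, let $\mathcal C$ be a set of columns, and let $e\in\{(1,0),(0,1)\}$. Suppose the pairs $\{u,u+e\}$, $u\in\mathcal C\times\mathcal R$, are disjoint and lie in the interior. Then an operation of length $O(1+(h+|\mathcal C|)/p)$ swaps all of them. The same holds with rows and columns exchanged.*

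**Lemma 3 (Recoloring).** *If two parked configurations have the same color counts in every block, then an operation of length $O(E/p)$ turns the interior of the first into that of the second.*

The proof sorts all blocks with a butterfly network. Its swap patterns become more regular from level to level, so their costs decrease geometrically.

Call two parked configurations *close* if, in every block, the absolute differences of their color counts sum to $O(M^2/g)$.

**Lemma 4 (Repair).** *If two parked configurations with equal color totals are close, then the first can be transformed exactly into the second in $O(E/p)$ steps.*

We now describe shipping, with coordinates measured from the corner of the interior. Divide the interior into *depots* of side $L$, so that block $(X,Y)$ consists of the depots $(gX+a,gY+b)$ with $0\le a,b<g$.

A row or column is a *track* if its residue modulo $K$ lies in $\{0,\dots,g^2\}$. Put $K'=K-g^2-1$ and $W=(L/K)^2K'$. For each residue $i$, a depot has $W$ cells that lie in rows of residue $i$ and in non-track columns. These cells form a *slot* if $i>g^2$, and *horizontal lane $i$* if $i<g^2$. Vertical lanes are defined by transposition.

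Thus a depot has $K'$ slots and $2g^2$ lanes, all disjoint. A *parcel* is a designated set of $W$ tiles filling a slot. Tiles that belong to no parcel may be disturbed freely during shipping.

Fix a *type* $(a,b)\in[0,g)^2$, and call the depots congruent to $(a,b)$ modulo $g$ *junctions*. For a directed edge of the block grid, its *corridor* consists of the $g-1$ depots strictly between the junctions of its two blocks.

**Lemma 5 (Trip).** *Let $\gamma$ be a circuit of the block grid with $n$ jumps, $4\le n\le2g^2$, and fix a type. There is a plan, called a trip, that starts and ends parked and takes $(1+O(1/g))nW/p$ steps. For each jump of $\gamma$ and each block edge $e$ that it drives, the trip can carry one chosen parcel across each of the $g-2$ depot edges in the corridor of $e$, in the direction of $e$. All other parcels stay in place. The only requirement is that no depot ends with more than $K'$ parcels.*

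A trip runs parallel copies of $\gamma$ whose corners and crossings all lie in junctions. It cannot ship through its own junctions. We compensate by using every type equally often and pipelining the parcels.

**Lemma 6 (Shipping).** *If $S$ and $G$ are parked, then $S$ can be transformed into a parked configuration close to $G$ in $(\Lambda+O(E))/p$ steps.*

**Theorem 2.** *A plan of length $(\Lambda+O(E))/p$ can be computed in polynomial time.*

*Proof.* We first park both configurations. Suppose $(0,0),\dots,(i-1,i-1)$ hold escorts, and take another escort at $(x,y)$. If $x\ge y$, move it along its row to column $i$ and then along that column to row $i$. If $x<y$, use the transposed route. Neither route meets a parked escort.

Each of these moves cyclically shifts a segment, which is legal even if the segment contains other escorts. One shuttle carries such a shift. So parking takes $O(p)$ steps and changes $\Lambda$ by $O(p)$.

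Now apply Lemma 6, then Lemma 4, and undo the parking of the goal. Since $p^2=O(E)$, the length is as claimed. The linear program has polynomial size, and all constructions in the Appendix take polynomial time. ∎

### 3.2 The Lower Bound

With one escort, consecutive jumps on the same line can be merged, so an optimal plan alternates. At most three further jumps close it into a circuit, and they drive a path from the escort's start to its goal. The tile trajectories supply the other flows. Hence $\mathrm{OPT}\ge\Lambda-3$.

With several escorts, merging is not valid, because a second escort may act between the two jumps. We show that such interference has little effect on traffic between blocks, for a suitable offset $\theta$.

**Theorem 3.** $p\cdot\mathrm{OPT}\ge\Lambda-O(m^2/\log^2m)$.

The proof is in the Appendix. Theorems 2 and 3 together give Theorem 1.

## 4 Leading Constants

We now evaluate $\Lambda$ to obtain Tab. 1. The assumptions of Theorem 1 remain in force.

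**Corollary 1.** *For BGSP with a sorted goal and $w$ black tiles outside the black goal region, $p\cdot\mathrm{OPT}=4w+O(m^2/\log m)$. Over all instances with at most $k$ colors, the maximum of $p\cdot \mathrm{OPT}$ is $2m^2+O(E)$.*

*Proof.* Let black be color 1. The start and goal differ in at most $2w+2p$ cells, so $\Lambda\le4w+4p$ by Lemma 1(a). The rows that are entirely black in $G$ contain at least $w-m$ cells that are not black in $S$. So $\Lambda\ge4(w-m)$ by Lemma 1(b).

For the second claim, $\Lambda\le2m^2$ always. Exchanging a black half and a white half gives $w=m^2/2-O(m)$. ∎

**Corollary 2.** *Fix the class sizes. If $S$ is uniformly random and $G$ is sorted, then w.h.p.*
$$p\cdot\mathrm{OPT}=4m^2\max_cF_c(1-F_c)+O(E).$$

*Proof.* Let $\bar S$ be the constant fractional configuration with the given color totals. Let $S^*$ be the average of $S$ over each extended block. Lemma 1(c) gives $\Lambda(S,S^*)=O(m^2/g)$.

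The count of a color in an extended block is hypergeometric, so its variance is at most its mean. By Cauchy–Schwarz, the expected value of $\Delta$ between $S^*$ and $\bar S$ is at most $gm\sqrt{k+1}$. Markov's inequality and Lemma 1(a) now give
$$\Lambda(S,\bar S)=O(m^2/g)\quad\text{w.h.p.}\tag{1}$$

Let $\bar G$ be the average of $G$ along each row. At most $k$ rows change, so $\Lambda(G,\bar G)\le2km=O(E)$.

It remains to compute $\Lambda(\bar S,\bar G)$. Regard the escorts as a last color, with $F_0=0$ and $F_{k+1}=1$. Consider a horizontal line with a fraction $y\in[F_{c-1},F_c]$ of the board above it. Above the line, the colors after $c$ have surplus $m^2y(1-F_c)$, the colors before $c$ have deficit $m^2(1-y)F_{c-1}$, and color $c$ makes up the difference. The total surplus is therefore $m^2\phi(y)$, where
$$\phi(y)=\max\{y(1-F_c),\,(1-y)F_{c-1}\}.$$
This function is 1-Lipschitz, with maximum $\phi^*=\max_cF_c(1-F_c)$. Lemma 1(b) gives $\Lambda(\bar S,\bar G)\ge4m^2\phi^*-O(m)$.

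Conversely, routing all flow within columns loads each directed edge by at most $m\phi^*$. A shuttle of that weight on every column costs $4m^2\phi^*$ in total. ∎

**Corollary 3.** *Suppose the $k$ class sizes differ by at most one, and $S,G$ are independent and uniformly random. Then w.h.p. $\Lambda=O(m^2/\log^2m)$ and $p\cdot\mathrm{OPT}=\Theta(E)$.*

*Proof.* Applying (1) to both configurations bounds $\Lambda$, and Theorem 2 then bounds OPT from above. There are at least $(k!)^{\lfloor(m^2-p)/k\rfloor}=2^{\Omega(m^2\log k)}$ possible goals. At most $(2m)^{pT}$ of them are reachable from $S$ within $T$ steps. Hence $p\cdot\mathrm{OPT}=\Omega(E)$ w.h.p. ∎

## 5 Conclusion and Discussions

For $m^{o(1)}$ colors and at most $m^{1-\epsilon}$ escorts, a linear program determines $p\cdot\mathrm{OPT}$ up to $o(m^2)$. In dense two-color sorting, separating the tiles and carrying them across the board add nothing at leading order to the four steps per tile seen in the hardness reduction. The restriction on colors is sharp: by Corollary 3, the program can be wrong by $\Omega(m^2)$ once $k=m^{\Omega(1)}$.

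Several questions remain. We do not know the leading constant for polynomially many colors, including the fully labeled puzzle, or for sparse two-color instances. We have not treated higher dimensions. Finally, our parameters were chosen to simplify the proof, and the construction applies only to enormous boards. It would be useful to know how well $\Lambda$ predicts makespans at practical sizes.

## Appendix

### Proof of Lemma 1

(a) For each color, match its surplus to its deficit. The total mass moved is $\Delta$, and each cell sends as much as it receives. For mass sent from $u$ to $v$, give the same weight to a horizontal jump from $v$ to the column of $u$ and to a vertical jump from there to $u$. These jumps drive a path from $u$ to $v$. Alternation holds at the intermediate corner by construction. It holds at the endpoints because each cell sends as much as it receives.

(b) Let $\nu$ be the sum in the statement. At least $\nu$ units cross the line in each direction, and a vertical jump drives at most one edge across it. So the vertical jumps have weight at least $2\nu$. By alternation, the horizontal jumps have the same weight.

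(c) In each rectangle, match the colors and route each unit along its row and then along its column. At most $h$ units start in a row of the rectangle, and at most $h$ end in a column. Shuttles of weight $h$ on all $2m$ lines therefore suffice. ∎

### Proof of Lemma 2

*Shifting lines.* Given at most $p$ rows $y_0,y_1,\dots$ in or near the interior, send escort $i$ around the rectangle
$$(i,i)\to(i,y_i)\to(m-1-i,y_i)\to(m-1-i,i)\to(i,i).$$
Each of the four steps uses distinct parallel lines and is legal. At distance more than $p+1$ from the edge of the board, the effect is to shift the chosen rows left by one. Using batches, reversal and transposition, we can thus shift any $n$ such rows or columns in either direction in $O(1+n/p)$ steps. The side effects are far from the interior.

*Three-cycles.* On the infinite grid, let $\alpha$ shift a set of pairwise nonadjacent rows and let $\beta$ shift a set of pairwise nonadjacent columns. Let $\tau=\prod_u(u\ \alpha u)$, where $u$ ranges over the crossings. Since $\alpha$ and $\tau$ agree on the support of $\beta$, we have $\alpha\beta\alpha^{-1}=\tau\beta\tau$. Hence
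$$\alpha\beta\alpha^{-1}\beta^{-1}=\prod_u(u\ \alpha u)(\beta u\ \alpha u).$$
This is a 3-cycle on the L-shaped triple $\{u,\alpha u,\beta u\}$ at every crossing. A tile moves at most four cells during these four shifts. So the actual plan agrees with this formula on all cells within distance 5 of the interior.

Three-cycles whose supports form a connected hypergraph generate the alternating group on their union. Thus the L-shaped 3-cycles generate all even permutations of a rectangle with two columns and four rows. Consequently, a fixed even permutation of such a rectangle can be applied simultaneously at all its translates by a product set $\mathcal C'\times\mathcal R'$ with spacing at least 6. This takes $O(1+(|\mathcal R'|+|\mathcal C'|)/p)$ steps.

*One row of swaps.* Consider at most $p$ of the requested swaps in a single row, with columns $x_i$ at least 3 apart. Escort $i$ moves along row $i$ to $u=(x_i,i)$. For a cell $v$ in column $x_i$, there are three internally disjoint paths from $u$ to $v$: the straight one, and the detours through columns $x_i\pm1$. Choose $v$ and name the paths $P_1,P_2,P_3$ so that the requested pair consists of $v$ and its neighbor on $P_2$.

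Let the inner tiles of the paths, read from $u$, be $(a_1,\dots,a_r)$, $(b_1,\dots,b_s)$ and $(c_1,\dots,c_t)$. Let $d$ be the tile at $v$. The escort traverses $P_1,P_2,P_3,P_1,P_2,P_3$, alternately forward and backward, in 14 jumps. After three traversals, $u$ holds $c_1$ and the paths hold
$$(a_2,\dots,a_r,d),\quad(a_1,b_1,\dots,b_{s-1}),\quad(c_2,\dots,c_t,b_s).$$
After all six, $v$ holds $b_s$ and the paths hold
$$(c_1,a_2,\dots,a_r),\quad(b_1,\dots,b_{s-1},d),\quad(a_1,c_2,\dots,c_t).$$
So the requested pair is swapped, as are the margin tiles $a_1$ and $c_1$. The escorts work in disjoint triples of columns and then return to their parking cells. One row of swaps therefore takes $O(1+|\mathcal C|/p)$ steps.

*The general case.* Split $\mathcal R$ by parity. If a part has odd size, handle one of its rows as above. The rest of that part is the symmetric difference of at most $h$ pairs $\{y,y+2\}$ within the given interval. In each column of $\mathcal C$, such a pair calls for two disjoint swaps. They form an even permutation of a rectangle with two columns and four rows. Split these rows $y$, and the columns of $\mathcal C$, by residues modulo 6, and apply the three-cycle construction. ∎

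### Proof of Lemma 3

Call a permutation *uniform* if it permutes whole interior columns, or whole interior rows, keeping every tile in its block. Odd–even transposition sort [7] realizes it in $M$ rounds of product swaps. So it takes $O(mM/p)$ steps.

*Reduction to a power of two.* Let $N$ be the power of two with $N\le M<2N$. Cut each side of a block into four intervals of length at most $N/2$, forming 16 chunks. Uniform permutations can bring any given two chunks into the top-left $N\times N$ square of every block.

Every permutation of a block is a product of two involutions. Each involution is a product of $\binom{16}{2}$ permutations, one confined to each pair of chunks. It therefore suffices to recolor the $N\times N$ squares, since we do so only a constant number of times.

*Splits.* Number the cells of each square in Z-order, by interleaving the bits of their coordinates. Given some marked tiles, a *split* moves them to the front in their present order and moves the others to the back in reverse order.

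Perform one split for each of the $\lceil\log k\rceil$ bits of the color. By induction, after $t$ splits the tiles are grouped by their first $t$ bits, and the order of the groups is independent of the input. The final coloring thus depends only on the color counts. We apply this procedure to the start and undo it for the target. It remains to perform one split in all squares in $O(m^2/(p\log m))$ steps.

*The swap patterns.* Modulo $N^2$, the marked tiles have destinations $0,1,2,\dots$ and the others have destinations $-1,-2,\dots$. Consider an aligned interval of $2^j$ positions preceded by $r$ marked tiles. Modulo $2^j$, its marked tiles have destinations $r,r+1,\dots$ and its unmarked tiles have destinations $r-1,r-2,\dots$. So the interval contains every residue once, and its first half contains $2^{j-1}$ cyclically consecutive residues.

We proceed in levels $j=1,\dots,2\log N$. After level $j$, each tile remains in its original aligned interval of length $2^j$, at the offset given by its destination modulo $2^j$. To achieve this, level $j$ swaps offsets $i$ and $i+2^{j-1}$ exactly when the tile at offset $i$ has residue $i+2^{j-1}$. The residues in the first half are cyclically consecutive, so these $i$ form a prefix or a suffix of $[0,2^{j-1})$.

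*The cost of a level.* Put $q=2^{\lfloor j/2\rfloor}$. Up to transposition, the two halves of an interval are rectangles lying side by side, of height $q$ and width $q$ or $q/2$. A uniform permutation makes all partners adjacent, and we undo it after the level.

The required swaps now form a 0/1 matrix with at most $m$ rows and columns. It is tiled by submatrices of height $q$, each marking a prefix or suffix in Z-order. Every column of a submatrix is an initial or final interval, which leaves $2q$ possibilities. Also, a submatrix has only $O(\log 2q)$ distinct columns, because a Z-order prefix is a union of $O(\log2q)$ rectangles.

Suppose first that $2q\le m^{\epsilon/2}$. Put $t=\lfloor\epsilon\log m/(2\log2q)\rfloor\ge1$. Cut the rows of the squares into $O(m/(tq))$ strips, each consisting of at most $t$ consecutive rows of submatrices within one row of blocks. A strip has at most $(2q)^t\le m^{\epsilon/2}$ distinct columns. Applying Lemma 2 to each class of equal columns costs
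$$O\big(m^{\epsilon/2}+(m^{\epsilon/2}tq+m)/p\big)=O(m/p)$$
per strip. The level therefore costs
$$O\left(\frac{\log2q}{q}\cdot\frac{m^2}{p\log m}\right).$$

If $2q>m^{\epsilon/2}$, use strips of height $q$. The number of distinct columns in a strip is at most $2q$, and is also $O(m\log m/q)$. A strip costs $O(q+m\log m/p)$, so the level costs $O(m^{2-\epsilon/2}\log m/p)$.

Each value of $q$ occurs at most twice, so the levels cost $O(m^2/(p\log m))$ in total. The $O(\log m)$ uniform permutations fit within the same bound, because $M\le m/\log^2m$. ∎

### Proof of Lemma 4

*(i) If two configurations are close and have equal color totals in the interior, then an operation of length $O(E/p)$ makes their interiors agree.*

Let $I$ consist of the first $O(M/\sqrt g)$ coordinates along each side of each block, with a sufficiently large constant. Then $|I|=O(m/\log m)$. Use Lemma 3 to put the surplus tiles of every block in $I\times I$. A permutation of these tiles corrects the counts in all blocks. By Fact 2, it consists of three rounds, each permuting within $|I|$ parallel lines.

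To permute within row $y$, an escort descends its parking column to that row. It applies Fact 1 to the $2\times m$ board formed by rows $y$ and $y+1$, and then returns. Parity is corrected by exchanging two margin tiles. Up to $p$ rows of equal parity can be handled at once, and columns are symmetric. The three rounds take $O(m+m|I|/p)=O(E/p)$ steps. A second use of Lemma 3 completes the claim.

*(ii) Let $Z$ be the margin together with the top-left block. Any rearrangement of the colors in $Z$ that keeps the escorts parked takes $O(mM/p)$ steps, with all other cells unchanged.*

Consider the four strips of thickness $2M$ along the sides of the board. They cover $Z$, and each of their corner squares has more than $|Z|$ cells. Mark the contents of $Z$, including the escorts. Using Fact 1, rearrange the top, right and bottom strips in turn. Each time, move all marked contents of the strip into the corner shared with the next strip.

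Everything marked now lies in the left strip. Permute the marked tiles there as required, again by Fact 1, and reverse the gathering. If $p=1$, the gathering steps can be chosen with the right parity. The middle step can be corrected by exchanging two marked tiles of equal color, which exist because $|Z|-p>k$.

*Completing the repair.* Choose tiles whose colors are exactly those needed in the goal's margin. There are $o(M^2/g)$ of them. By (i), bring those in the interior into the top-left block, in exchange for unchosen tiles. By (ii), move the chosen tiles into the margin.

The result is still close to the goal and now has the correct interior totals. Apply (i) to finish the interior and (ii) to finish the margin. ∎

### Proof of Lemma 5

Write the circuit as
$$(X_0,Y_0)\to(X_1,Y_0)\to(X_1,Y_1)\to\cdots,$$
with indices modulo $t=n/2$, where $2\le t\le g^2$. For $0\le j<L/K$, let *strand* $j$ be the circuit on cells obtained by replacing $X_i$ and $Y_i$ with
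$$x_i=MX_i+La+Kj+i,\qquad y_i=MY_i+Lb+Kj+i\qquad(0\le i<t).$$
No two jumps of these strands use the same line. Horizontal jumps lie in depot rows congruent to $b$ modulo $g$, and vertical jumps lie in depot columns congruent to $a$. Hence all corners and crossings lie in junctions.

Run an escort $L$ times around each strand, handling $p$ strands at once. In every step the escorts use distinct parallel lines, so the step is legal.

An escort reaches its strand in three jumps. It descends its parking column to row $y_0+g^2$, follows that row to column $x_0$, and moves up to $(x_0,y_0)$. It returns the same way. These jumps touch no slot or lane, and the laps touch no slot.

Let $D\to D'$ be a depot edge in a corridor driven by horizontal jump $i$. Within $D\cup D'$, the row $y_i$ of a strand is moved only by that jump of that strand, once per lap. After $L$ laps, its contents in $D$ have moved into $D'$. Since $K$ divides $L$, lane $i$ of $D$ is carried onto lane $i$ of $D'$. Vertical jumps are symmetric.

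Before the laps, exchange each chosen parcel with the contents of its lane. Afterwards, exchange it with the contents of a slot holding no parcel. Such an exchange is the same permutation in every $K\times K$ square of a depot, and that permutation is a product of $O(K^2)$ adjacent swaps. By Lemma 2, the exchange takes $O(K^2m/p)$ steps.

There are $O(g^6)$ exchanges, so the trip takes
$$\Big\lceil\frac{L}{Kp}\Big\rceil(nL+6)+O(g^6K^2m/p)$$
steps. We have $L/(Kp)\ge g$, $L^2/K=WK/K'$, and $W\ge m^2/\log^{O(1)}m$. The length is therefore $(1+O(1/g))nW/p$. ∎

### Proof of Lemma 6

*Circuits and paths.* Take an optimal solution of the circuit program. Its projected jump weights form a circulation in a digraph with $2g^2$ nodes (a block and an orientation) and $2g^3$ arcs. Decompose it into at most $2g^3$ circuits $\gamma$, with weights $z_\gamma$ and lengths $n_\gamma\le2g^2$. Circuits of length two drive nothing and are discarded. Then $\sum_\gamma n_\gamma z_\gamma\le\Lambda$.

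Decompose each color's flow into paths, discarding cycles. Add a trivial path of weight one at every cell where $S$ and $G$ agree. Discard all paths with an end in the margin.

Let $d_c(A,A')$ be the remaining weight of color $c$ from block $A$ to block $A'$, and put $d=\sum_cd_c$. Then
$$\sum_{A'}d_c(A,A')\le S_c(A),\qquad\sum_Ad_c(A,A')\le G_c(A'),\qquad\sum_Ad(A,A')\ge M^2-o(M^2/g).\tag{2}$$

For each pair $(A,A')$, project these paths to the block grid and add them over all colors. Decompose the resulting flow into at most $4g^2$ simple paths, without increasing any edge load. For $A=A'$ use a single trivial path. Denote all these block paths by $P$ and their weights by $x_P$.

Put
$$R=g^9,\qquad U=Rg^2W,\qquad \hat z_\gamma=\lceil z_\gamma/U\rceil,\qquad \hat x_P=\lfloor(1-1/g)x_P/U\rfloor .$$
Since $W\le L^2/K$, we have $U\le M^2/g^{11}$. Also $U\ge gk$, because $k\le m$. Let $\mu_\gamma(e)$ count the jumps of $\gamma$ that drive the block edge $e$. The capacity constraint gives
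$$\sum_{P\ni e}\hat x_P\le\sum_\gamma\hat z_\gamma\,\mu_\gamma(e).\tag{3}$$

*The schedule.* For each $P$ and $(a,b)\in[1,g-2]^2$, form a *route* through the depots. Replace each block $(X,Y)$ of $P$ by the depot $(gX+a,gY+b)$, and each block edge by $g$ depot edges. A route has fewer than $g^3$ edges.

Initially, the first depot of each route holds $R\hat x_P$ parcels for that route. There are $R+g^3$ rounds. In each of the first $R$ rounds, release $\hat x_P$ parcels on the route. In every round, advance each released parcel by one edge until it arrives. A round consists of $\hat z_\gamma$ trips along $\gamma$ of each of the $g^2$ types, for every $\gamma$.

*The trips have enough capacity.* Consider a block edge $e$ from $(X,Y)$ to $(X+1,Y)$. A parcel with offset $(a,b)$ making move $s$ along $e$, where $0\le s<g$, goes from depot column $gX+a+s$ to the next column. Assign it to a trip of type $(s,b)$.

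The relevant junctions are in depot columns $gX+s$ and $gX+g+s$. Since $1\le a\le g-2$, the move lies within their corridor, and different values of $a$ use different corridor edges. For fixed $e,s,a,b$, at most $\sum_{P\ni e}\hat x_P$ parcels need this move in one round. By (3), the trips of type $(s,b)$ can carry them.

For edges pointing left, use type $(g-1-s,b)$. For vertical edges, use types $(a,s)$ and $(a,g-1-s)$ in the same way.

*The depots have enough slots.* The number of parcels starting in a depot is at most
$$(1-1/g)\frac{M^2}{g^2W}=(1-1/g)\frac{K^2}{K'}\le H:=\Big(1-\frac1{2g}\Big)K'.$$
The same bound holds for the parcels ending there. During round $r$, with $r'=\min(r,R)$, a depot holds at most $(R-r')H/R$ unreleased parcels and at most $r'H/R$ delivered ones.

There are $g^4$ depots, and every parcel arrives within $g^3$ rounds of its release. So at most $g^7H/R\le K'/g^2$ parcels are in transit on the whole board. No depot ever needs more than $K'$ slots.

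*Filling the parcels.* The number of tiles shipped from $A$ to $A'$ is
$$n(A,A')=(g-2)^2RW\sum_{P:A\to A'}\hat x_P\ \le\ (1-1/g)\,d(A,A').$$
If it is positive, then $d(A,A')\ge U\ge gk$, and so $n(A,A')\le\sum_c\lfloor d_c(A,A')\rfloor$. We can therefore choose nonnegative integers $n_c(A,A')\le d_c(A,A')$ with sum $n(A,A')$.

By the first inequality in (2), every block has the tiles needed to fill its parcels with these colors. One application of Lemma 3 puts them in their slots before shipping begins.

By the second inequality in (2), no block receives more parcel tiles of any color than its goal requires. At most $4g^4$ paths end in a block. By the third inequality, each block therefore receives at least
$$(1-2/g)^2\Big[(1-1/g)\big(M^2-o(M^2/g)\big)-4g^4U\Big]=M^2-O(M^2/g)$$
parcel tiles. The final configuration is close to $G$.

*The length.* By Lemma 5, all trips together take
$$(R+g^3)\,g^2\sum_\gamma\hat z_\gamma\,(1+O(1/g))\frac{n_\gamma W}{p}
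\ \le\ (1+O(1/g))\frac{\Lambda+4g^5U}{p}
\ =\ \frac{\Lambda+O(m^2/g)}{p}$$
steps, using $\Lambda\le2m^2$. The initial recoloring adds $O(E/p)$. ∎

### Proof of Theorem 3

Let $\Lambda_\theta$ be the value of the circuit program on the block grid, where the supplies and demands are the color totals in the extended blocks. We compare it first with $\Lambda$ and then with OPT.

*Lifting a block solution.* For $(a,b)\in[0,M)^2$, embed a block solution in the board by sending $(X,Y)$ to $(\theta+MX+a,\theta+MY+b)$. Average over all $(a,b)$. The cost is unchanged, and each supply and demand is now spread uniformly over its block.

Within each extended block, route the actual supplies to this uniform distribution, first along rows and then along columns. Do the reverse for the demands. Every edge receives an additional load of $O(M)$, which shuttles provide at cost $O(mM)$. Hence, for every $\theta$,
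$$\Lambda\le\Lambda_\theta+O(m^2/g).\tag{4}$$

*Choosing the offset.* Take a plan of length $T$ and cut it into *windows* of at most $g$ steps, $\lceil T/g\rceil$ in all. A *border* is one of the lines separating extended blocks. Call a window *bad* if one of its jumps has an endpoint within distance $2g$ of a border, and *good* otherwise.

A window has at most $2pg$ endpoints, and each is near a border for $O(g)$ of the $\theta_0$ possible offsets. So a given window is bad for a fraction $O(pg^2/\theta_0)\le1/g$ of the offsets. Fix an offset for which at most $\lceil T/g\rceil/g$ windows are bad.

*Good windows.* Suppose a tile crosses a vertical border during a good window. It stays within distance $g$ of the border throughout the window. No vertical jump occurs there, so the tile stays in its row. Every horizontal jump in that row either covers all cells within distance $g$ of the border or misses all of them.

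Let $\sigma$ be the signed number of jumps in this row that cross the border during the window. The tile's net displacement is the corresponding net shift of $|\sigma|$ cells. So at most $|\sigma|$ tiles in this row finish on the other side, all in the direction of that shift. Horizontal borders are symmetric, and no tile crosses two different borders in the window.

Within the window, merge consecutive jumps of each escort that lie on the same line. This preserves every signed count $\sigma$. The merged walks alternate, and they drive enough edges to carry all net changes of extended block during the window.

*Assembling circuits.* In bad windows, keep all jumps and all border crossings of tiles. Insert null jumps to enforce alternation, which adds at most $pg$ jumps per bad window. Join successive windows with at most one null jump per escort.

Finally, close each escort's walk with at most three jumps. These drive a path from its start to its final position, which carries color $0$. Projecting to the block grid gives a feasible solution, so
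$$\Lambda_\theta\le pT+2p\lceil T/g\rceil+3p\le(1+2/g)\,pT+5p .$$

If $pT\le2m^2$, this and (4) give $\Lambda\le pT+O(m^2/g)$. If $pT>2m^2$, the conclusion follows directly from Lemma 1(a). ∎
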